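# Sharp Sampling Bounds for a Nonparametric Small Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar diffusion with unknown drift function and known constant noise intensity $\epsilon\to0$ is sampled at $n$ points of the unit time interval. Milstein and Nussbaum showed that for Lipschitz drift the uniform grid is asymptotically sufficient if $n\epsilon\to\infty$. We find the necessary and sufficient growth of $n$ for Hölder balls of every order $\beta>0$, and for drifts bounded and analytic in a strip. The lower bounds cover all designs in which each sampling time is chosen from the values already sampled. For $\beta>1$ there are two thresholds: the sample becomes equivalent to the path in Le Cam's sense at a smaller order of $n$ than is needed for asymptotic sufficiency. On Hölder balls the uniform grid attains both. For analytic drift it attains neither. With $L=\log(1/\epsilon)$, it needs $n\gg L^2$, whereas the optimal conditions are $n\gg L^{3/2}$ for sufficiency and $n\gg L^{5/4}$ for equivalence. These are attained at Chebyshev points.

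*Key words and phrases.* Small diffusion, asymptotic sufficiency, deficiency distance, insufficiency, adaptive sampling, Runge phenomenon.

## 1 Introduction

Suppose that a function $f$ in a nonparametric set $\Sigma$ is to be inferred from a path of
$$dy(t)=f(y(t))\,dt+\epsilon\,dW(t),\quad t\in[0,1],\quad y(0)=0,\tag{1}$$
where $W$ is a Wiener process and $\epsilon\in(0,1]$ is known. Milstein and Nussbaum (1998) compared (1) with its Euler scheme. They deduced that, over a Lipschitz ball, the values of $y$ on a uniform grid of step $1/n$ are asymptotically sufficient when $n\epsilon\to\infty$. A parametric version is due to Larédo (1990). Later work treats ergodic diffusions (Dalalyan and Reiß (2006)) and nonconstant diffusion coefficients (Genon-Catalot and Larédo (2014), Mariucci (2016)).

These nonparametric results give sufficient conditions, obtained by freezing the drift between grid points. Freezing causes an error of order $1/n$ however smooth $f$ may be, so in (1) it cannot go beyond $n\epsilon\to\infty$. We ask how many values of the path are really needed, and where they should be taken.

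A *design of size $n$* consists of times $\tau_1,\dots,\tau_n\in[0,1]$. Each $\tau_k$ is a measurable function of $y(\tau_1),\dots,y(\tau_{k-1})$ and of an independent uniform variable $\zeta$, which is counted as part of the data. The times need not increase, so one may search back and forth in a stored path. The *sample* is $T=(\zeta,y(\tau_1),\dots,y(\tau_n))$. The *uniform grid* is $\tau_i=i/n$.

Let $P_f$ and $P_f^T$ be the laws of $y$ and $T$, and let $\|P-Q\|_{TV}=\sup_B|P(B)-Q(B)|$. With infima over Markov kernels $\mathcal K$ from samples to paths, put
$$\delta=\inf_{\mathcal K}\sup_{f\in\Sigma}\|\mathcal KP_f^T-P_f\|_{TV},\qquad 
\eta=\inf_{\mathcal K}\sup_{f\in\Sigma}E_f\|\mathcal K(T,\cdot)-P_f(\cdot\mid T)\|_{TV}.$$

**Definition.** *As $\epsilon\to0$, the sample is* asymptotically equivalent *to the path if $\delta\to0$, and* asymptotically sufficient *if $\eta\to0$.*

Here $\delta$ is Le Cam's distance between the two experiments, and $\delta\le\eta$. The quantity $\eta$ is a form of the insufficiency of Le Cam (1974; 1986, chap. 5). The term asymptotic sufficiency is often used for $\delta\to0$. Milstein and Nussbaum require that $T$ be exactly sufficient for a family close to $(P_f)$ in total variation, which amounts to $\eta\to0$ (see section 2).

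The following table gives our results; the classes are defined in sections 2 and 3. Each property holds if and only if $n$ divided by the entry tends to infinity.

| Drift class | Design | Sufficiency | Equivalence |
|---|---|---|---|
| Hölder, $0<\beta\le1/2$ | uniform (optimal) | $\epsilon^{2-2/\beta}$ | $\epsilon^{2-2/\beta}$ |
| Hölder, $1/2\le\beta\le1$ | uniform (optimal) | $\epsilon^{-1/\beta}$ | $\epsilon^{-1/\beta}$ |
| Hölder, $1\le\beta\le2$ | uniform (optimal) | $\epsilon^{-3/(2\beta+1)}$ | $\epsilon^{-1/\beta}$ |
| Hölder, $\beta\ge2$ | uniform (optimal) | $\epsilon^{-3/(2\beta+1)}$ | $\epsilon^{-5/(4\beta+2)}$ |
| analytic | uniform | $\log^2(1/\epsilon)$ | $\log^2(1/\epsilon)$ |
| analytic | Chebyshev (optimal) | $\log^{3/2}(1/\epsilon)$ | $\log^{5/4}(1/\epsilon)$ |

"Optimal" means that the condition is necessary for every design in the above sense. Rules which watch the path between sampling times, such as level crossings, are not covered.

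The closest results on higher smoothness concern regression and white noise: Brown and Low (1996), Rohde (2004), Reiß (2008). From the last paper we take the use of isometries between approximation spaces. Sampling a path gives local averages of the drift in place of point values, and the small loss of information in averaging produces the exponents $3/(2\beta+1)$ and $5/(4\beta+2)$. White noise approximations of (1) for positive drift were obtained by Genon-Catalot, Larédo and Nussbaum (2002). Our classes also contain drifts which vanish at the starting point.

## 2 Methodology and Main Result

We first collect some facts on $\delta$ and $\eta$. The expectation defining $\eta$ is the total variation distance between the law of $(T,y)$ and $P_f^T\otimes\mathcal K$. Hence moving each $P_f$ by at most $u$ in total variation changes $\eta$, as well as $\delta$, by at most $2u$. In particular $\eta\le2u$ if $T$ is sufficient for a dominated family within distance $u$ of $(P_f)$.

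Conversely, in the definition of $\eta$ we may take $\mathcal K(T,\cdot)$ concentrated on paths through the sample, by moving any other mass to the linear interpolant. Then $T$ is sufficient for $(\mathcal KP_f^T)$, and the expectation equals the distance between the two laws of the data. This identifies $\eta\to0$ with the notion of Milstein and Nussbaum.

It follows that adding sampling points at most doubles $\eta$; it cannot increase $\delta$. In lower bounds for general designs we therefore adjoin the uniform grid. The sampling times then form an *$n$-regular partition* of $[0,1]$, by which we mean one with at most $2n$ cells, each of length at most $1/n$. If the path is a Wiener process plus a deterministic function, then given $T$ the Wiener process consists of independent Brownian bridges on the cells. This follows by induction on the number of points, since each time is a function of the earlier data.

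Write $\beta=m+\alpha$ with an integer $m\ge0$ and $0<\alpha\le1$. Fix $M>0$ and let
$$\Sigma_\beta=\{f:\ |f(0)|\le M,\ \ \|f^{(k)}\|_\infty\le M\ (1\le k\le m),\ \ |f^{(m)}(x)-f^{(m)}(u)|\le M|x-u|^\alpha\ \ (x,u\in\mathbb R)\}.$$
These functions have at most linear growth, so (1) has a unique weak solution. The set $\Sigma_1$ is the class of Milstein and Nussbaum. Define
$$s(\beta)=\max\Big\{\frac2\beta-2,\ \frac1\beta,\ \frac3{2\beta+1}\Big\},\qquad e(\beta)=\max\Big\{\frac2\beta-2,\ \frac1\beta,\ \frac5{4\beta+2}\Big\}.$$

**Theorem 1.** *Let $\Sigma=\Sigma_\beta$ with $\beta>0$, and let $n=n_\epsilon$, $\epsilon\to0$.*

(i) *The sample on the uniform grid is asymptotically sufficient if $n\epsilon^{s(\beta)}\to\infty$, and asymptotically equivalent to the path if $n\epsilon^{e(\beta)}\to\infty$.*

(ii) *For any designs of size $n$, asymptotic sufficiency implies $n\epsilon^{s(\beta)}\to\infty$, and asymptotic equivalence implies $n\epsilon^{e(\beta)}\to\infty$.*

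REMARK 1. On the Lipschitz class, the condition $n\epsilon\to\infty$ cannot be weakened by any design. Under the autoregressive calibration $n=\epsilon^{-2}$, the uniform sample is asymptotically sufficient exactly when $\beta>1/2$.

REMARK 2. We have $e(\beta)<s(\beta)$ exactly when $\beta>1$. The reason is roughly as follows. About $K=\epsilon^{-2/(2\beta+1)}$ coordinates of $f$ can be resolved, and sampling loses a fraction $(K/n)^2$ of the information on each. To fill in the path with the sample kept fixed, one needs $K(K/n)^2\to0$. If the sampled values may be altered, this requirement drops to $\sqrt K(K/n)^2\to0$. The same contrast between $K$ and $\sqrt K$ underlies sample amplification, cf. Axelrod et al. (2024).

The proof rests on four lemmas, which are proved in section 4. Throughout, $\nu=M/2$, and $\|\cdot\|$ is the norm of $L_2[0,1]$ or an operator norm. Positive constants $c,C$ do not depend on $\epsilon$, $n$, $f$ or the design.

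**Lemma 1.** *Let $\Sigma=\Sigma_\beta$ and $r=\min\{1,\ \epsilon^{-1}n^{-\beta}+\epsilon^{\beta-1}n^{-\beta/2}\}$. Every design of size $n$ has $\delta\ge cr$. If $\beta\le1$, the uniform grid has $\eta\le Cr$.*

Thus, for sampling, both terms of the bound $\epsilon^{-1}n^{-1}+n^{-1/2}$ of Milstein and Nussbaum are of the right order.

For $\beta>1$ we use an auxiliary Gaussian model. Let $x_f'=f(x_f)$, $x_f(0)=0$, and put $a_f=x_f'$. By Gronwall's inequality and repeated differentiation, $a_f$ is bounded in $C^\beta[0,1]$ uniformly over $\Sigma_\beta$. Consider
$$dY(t)=a(t)\,dt+\epsilon\,dW(t),\quad Y(0)=0,\tag{2}$$
and let $Q_f$ be the law of $Y$ for $a=a_f$. Girsanov's theorem gives
$$\frac{dP_f}{dQ_f}(x_f+\epsilon W)=\exp\Big\{\int_0^1b\,dW-\frac12\int_0^1b^2dt\Big\},\qquad b=\frac{f(x_f+\epsilon W)-f(x_f)}\epsilon.\tag{3}$$
Since $|b|\le\|f'\|_\infty|W|$, Pinsker's inequality yields
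$$\|P_f-Q_f\|_{TV}\le\|f'\|_\infty.\tag{4}$$

In general $P_f$ and $Q_f$ are not close. Nevertheless, a kernel which reconstructs (2) and moves the path by $o(\epsilon)$ also reconstructs (1). This is the idea of the next lemma.

Given a partition, let $S$ be its space of step functions and $\Pi$ the orthogonal projection onto $S$. Sampling (2) on the partition means observing $\Pi\dot Y$, the step function of difference quotients.

**Lemma 2.** *Let $\Sigma\subset\Sigma_\beta$, $\beta>1$, and let the design be a deterministic partition. Suppose there are linear isometries $U:S\to L_2$ with $U\Pi\to I$ strongly, and estimators $\hat a$ linear in $\Pi\dot Y$, such that in model (2)*
$$v=\sup_{f\in\Sigma}\epsilon^{-2}E\|(I-U\Pi)(\hat a-a_f)\|^2\to0.$$
*Then $\delta\to0$ in model (1). If $U$ is the inclusion map, then $\eta\to0$ as well.*

**Lemma 3.** *Let $\Sigma=\Sigma_\beta$, $\beta>1$, $K=\lceil\epsilon^{-2/(2\beta+1)}\rceil$, and take the uniform grid with $n/K\to\infty$. There is a linear estimator for which the inclusion map gives $v\le CK^3/n^2$. For the same estimator there are isometries with $U\Pi\to I$ strongly and*
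$$v\le C\big(K^5n^{-4}+K^3n^{-3}+\epsilon^{-2}n^{-2\beta}\big).$$

For orthonormal functions $\phi_1,\dots,\phi_K$, the information lost by a partition is described by the matrix
$$H=\big(\langle(I-\Pi)\phi_k,\phi_l\rangle\big)_{k,l\le K}.$$

**Lemma 4.** *Let $K\to\infty$. Suppose that, for all $n\ge K$ and all $n$-regular partitions,*
$$\|H\|\le C_0K^2/n^2,\qquad \operatorname{tr}H\ge c_0K^3/n^2.\tag{5}$$
*Fix $\lambda>0$, small enough in terms of $c_0,C_0$, and consider model (2) with*
$$a_\theta=\nu+g_\theta,\qquad g_\theta=\lambda\epsilon\sum_{k\le K}\theta_k\phi_k,\qquad\theta\in\{-1,1\}^K.$$
*For any designs of size $n$ in this model, $\eta\to0$ implies $n/K^{3/2}\to\infty$, and $\delta\to0$ implies $n/K^{5/4}\to\infty$.*

**Proof of theorem 1.** For $\beta\le1$ both parts follow from lemma 1. Let $\beta>1$. Part (i) follows from lemmas 2 and 3. In part (ii), lemma 1 shows that $n\epsilon^{1/\beta}\to\infty$ is necessary. It remains to apply lemma 4 with $K$ as in lemma 3.

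Choose a smooth $\psi$ supported in $(0,1)$, with $\|\psi\|=1$, which is linear with nonzero slope on $[1/4,3/4]$. Put $\phi_k(t)=K^{1/2}\psi(Kt-k+1)$. Functions $g$ in their span satisfy
$$\|(I-\Pi)g\|\le\|g'\|/n\le CK\|g\|/n,$$
which gives the first part of (5). The partition cuts the middle halves of the intervals $[(k-1)/K,k/K]$ into at most $3n$ pieces, of total length $1/2$. A piece of length $l$ contributes at least $cK^3l^3$ to $\operatorname{tr}H$. Convexity gives the second part of (5).

Now define, on the whole line,
$$x_\theta(t)=\nu t+\int_0^tg_\theta(u)\,du,\qquad f_\theta=\nu+g_\theta\circ x_\theta^{-1}.\tag{6}$$
We have $\|g_\theta^{(j)}\|_\infty\le C\lambda K^{j-\beta}$ for $j\le m+1$. So $g_\theta$ has $C^\beta$ norm at most $C\lambda$, and $x_\theta'\ge\nu/2$ for small $\lambda$. By the chain rule, $f_\theta-\nu$ has $C^\beta$ norm at most $C\lambda$, and $\|f_\theta'\|_\infty\le CK^{1-\beta}\to0$. Thus $f_\theta\in\Sigma_\beta$ for small $\lambda$. Since $a_{f_\theta}=a_\theta$, inequality (4) carries lemma 4 over to model (1). $\Box$

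## 3 Sampling with Analytic Drift

Fix $\rho>0$. Let $\mathcal A$ be the set of functions which are holomorphic and bounded by $M$ in the strip $|\operatorname{Im}z|<\rho$, and real on the real line. Put $L=\log(1/\epsilon)$. The *Chebyshev grid* is $\tau_i=\sin^2(\pi i/2n)$, $i=1,\dots,n$.

**Theorem 2.** *Let $\Sigma=\mathcal A$, and let $n=n_\epsilon$, $\epsilon\to0$.*

(i) *On the uniform grid, asymptotic sufficiency and asymptotic equivalence each hold if and only if $n/L^2\to\infty$.*

(ii) *On the Chebyshev grid, the sample is asymptotically sufficient if $n/L^{3/2}\to\infty$, and asymptotically equivalent to the path if $n/L^{5/4}\to\infty$.*

(iii) *The respective conditions in* (ii) *are necessary for any designs of size $n$.*

Part (i) is a statistical counterpart of Runge's phenomenon. Stable recovery of analytic functions from equispaced values is known to cost a square in the number of points; see Platte, Trefethen and Kuijlaars (2011) and Adcock, Platte and Shadrin (2019). In that deterministic problem $O(L)$ Chebyshev points give accuracy $\epsilon$. By (iii), no design of that size retains the information in the path.

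**Proof.** *Upper bounds.* By Cauchy's estimates, $\mathcal A\subset\Sigma_2$ with a different $M$, so lemma 2 applies. The existence theorem for complex differential equations extends $a_f$ holomorphically to $|\operatorname{Im}t|<\rho/M$, with $|a_f|\le M$. By Bernstein's theorem on geometric polynomial approximation, $a_f$ lies within $\epsilon^2$ of the space $V$ of polynomials of degree less than $K=\lceil CL\rceil$.

Let $P_V$ be the projection onto $V$, and consider on $V$ the operators $\Gamma=P_V\Pi$ and $H=I-\Gamma$. In all cases below $\|H\|\to0$. The least squares estimator $\hat a=\Gamma^{-1}P_V\Pi\dot Y$ has bias $O(\epsilon^2)$ and covariance $\epsilon^2\Gamma^{-1}$. With the inclusion map we get
$$v\le\operatorname{tr}(H\Gamma^{-1})+o(1)\le2\operatorname{tr}H+o(1).\tag{7}$$

Alternatively, put $U\Pi p=\Gamma^{1/2}p$ for $p\in V$, and let $U$ be the identity on $S\ominus\Pi V$. The latter space is orthogonal to $V$, so $U$ is an isometry. Also $U\Pi p\to p$ for every polynomial, hence $U\Pi\to I$ strongly. This choice gives
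$$v\le\operatorname{tr}\big((I-\Gamma^{1/2})^2\Gamma^{-1}\big)+o(1)\le2\operatorname{tr}H^2+o(1).\tag{8}$$

The orthonormal Legendre polynomials $p_k$ on $[0,1]$ satisfy
$$\|p_k'\|^2=2k(k+1)(2k+1),\qquad\int_0^1t(1-t)p_k'p_l'\,dt=k(k+1)\mathbf 1_{\{k=l\}}.\tag{9}$$
On the uniform grid, $\operatorname{tr}H\le n^{-2}\sum_{k<K}\|p_k'\|^2\le CK^4/n^2$. With (7), this proves the positive part of (i).

On a cell $[u,w]$, let $\bar p$ be the mean of a polynomial $p$. The second identity in (9), rescaled, gives
$$\int_u^w(p-\bar p)^2dt\le\frac12\int_u^w(t-u)(w-t)\,p'(t)^2\,dt.$$
Write $t-u=t(1-u)-u(1-t)$ and $w-t=w(1-t)-t(1-w)$. Multiplying out and using the inequality of arithmetic and geometric means, we find
$$(t-u)(w-t)\le t(1-t)\big(\sqrt{w(1-u)}-\sqrt{u(1-w)}\big)^2.$$
On every Chebyshev cell the last factor equals $\sin^2(\pi/2n)$. Summing over cells and using (9) again, we obtain $\|H\|\le CK^2/n^2$. Hence $\operatorname{tr}H\le CK^3/n^2$ and $\operatorname{tr}H^2\le CK^5/n^4$. Now (ii) follows from (7) and (8).

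*Lower bounds.* Suppose that $g$ is entire, real on the real line, and
$$|g(t)|\le\sqrt\epsilon\quad\text{for }|\operatorname{Im}t|\le2\rho/\nu.\tag{10}$$
For small $\epsilon$ and $|\operatorname{Im}z|<\rho$, the map $t\mapsto(z-\int_0^tg)/\nu$ is a contraction of the strip in (10) into itself. Its fixed point is holomorphic in $z$. Thus construction (6) gives $f\in\mathcal A$ with $a_f=\nu+g$ and $\|f'\|_\infty\le\sqrt\epsilon/\rho$. By (4), we may work in model (2) with any such functions $g$.

Let now $K=2\lfloor\kappa L\rfloor$ with a small constant $\kappa>0$. For (iii), take as the $\phi_k$ the functions $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$, $1\le j\le K/2$. Then $|g_\theta|\le\epsilon Ke^{CK}$ on the strip, so (10) holds for small $\kappa$. The first part of (5) follows from $\|g'\|\le\pi K\|g\|$ on the span. For $|t-u|\le1/K$,
$$\sum_k(\phi_k(t)-\phi_k(u))^2=8\sum_j\sin^2\pi j(t-u)\ge cK^3(t-u)^2.$$
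Summing over the cells $J$ of an $n$-regular partition with $n\ge K$, we get
$$\operatorname{tr}H=\sum_J\frac1{2|J|}\int_J\!\int_J\sum_k(\phi_k(t)-\phi_k(u))^2\,dt\,du\ge cK^3\sum_J|J|^3\ge cK^3/n^2.$$
Lemma 4 proves (iii).

For the necessity in (i), suppose $n\le CL^2$ along a subsequence. Put
$$\psi(u)=\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^2,\qquad p(t)=K\psi(K^2\sin t).$$
The function $\psi$ is entire with $|\psi(u)|\le e^{2\sqrt{|u|}}$, so $g=\epsilon p$ satisfies (10) for small $\kappa$. Substitute $u=K^2t$. Since $0\le\psi(u)\le\min(1,1/u)$ for $u>0$, dominated convergence gives $\|p\|^2\to\int_0^\infty\psi^2<\infty$. The first grid cell becomes $[0,K^2/n]$, which contains a fixed interval $[0,c]$. Hence
$$\liminf\|(I-\Pi)p\|^2\ge\inf_z\int_0^c(\psi(u)-z)^2du>0.$$

For the two signals $\nu$ and $\nu+\epsilon p$, the total variation distance is $2\Phi(\|p\|/2)-1$ between the path laws and $2\Phi(\|\Pi p\|/2)-1$ between the sample laws. Here $\Phi$ is the standard normal distribution function. The difference stays bounded away from zero and is at most $2\delta+o(1)$. $\Box$

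## 4 Proofs of lemmas

**Proof of lemma 1.** *Upper bound.* This is the argument of Milstein and Nussbaum, with a Hölder modulus. Let $\bar P_f$ be the law of the process whose drift is frozen at the last grid point. Given its grid values it consists of Brownian bridges, so the sample is sufficient for $(\bar P_f)$. Linear growth gives $E_f(y(t)-y(u))^2\le C((t-u)^2+\epsilon^2|t-u|)$. The Kullback–Leibler divergence of $P_f$ from $\bar P_f$ is therefore
$$\frac1{2\epsilon^2}\int_0^1E_f\big(f(y(t))-f(y(\lfloor nt\rfloor/n))\big)^2dt\le C\epsilon^{-2}(n^{-2}+\epsilon^2n^{-1})^\beta.$$
Pinsker's inequality gives $\eta\le Cr$.

*Lower bound.* With a large constant $R$ and a small constant $c_*$, put
$$\ell=(n^{-1}+\epsilon n^{-1/2})/R,\qquad\kappa=c_*\min(1,\ell^\beta/\epsilon),$$
$$f_0=\nu,\qquad f_1(x)=\nu+\kappa\epsilon\sin(x/\ell).$$
Both functions lie in $\Sigma_\beta$, and $\kappa\ge cr$. We work under $P_{f_0}$, where $y=\nu t+\epsilon W$, and set $N=\int_0^1\sin(y/\ell)\,dW$. We first show that, for $R$ large,
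$$E\operatorname{Var}(N\mid T)\ge c_1\tag{11}$$
with an absolute constant $c_1>0$. Such conditional variances are a familiar device in lower bounds for numerical schemes, cf. Clark and Cameron (1980).

*Step 1: a single cell.* For a Wiener process $B$ and $\omega,\sigma>0$, let
$$X_t=\int_0^t\sin(\vartheta+\omega u+\sigma B_u)\,dB_u.$$
By Itô's formula this is a continuous functional of the path, additive over time intervals, so it is also defined for bridges. We claim that, for $\omega+\sigma$ large,
$$\operatorname{Var}(X_2\mid B_2=w)\ge c\quad\text{for all }\vartheta\text{ and }|w|\le5.\tag{12}$$

Given $B_1$ and $B_2$, the two halves of the path are independent. On $[-3,3]$, the density of $B_1$ given $B_2=w$ is at least a constant times the standard normal density. It thus suffices to bound $E[\operatorname{Var}(X_1\mid B_1);\,|B_1|\le3]$ from below.

For smooth compactly supported $\chi$, Gaussian integration by parts gives $E[X_1\chi(B_1)]=E[\chi'(B_1)G(B_1)]$, where
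$$G(z)=E\Big[\int_0^1\sin(\vartheta+\omega u+\sigma B_u)\,du\,\Big|\,B_1=z\Big]=\int_0^1\sin(\vartheta+(\omega+\sigma z)u)\,e^{-\sigma^2u(1-u)/2}du.$$
Hence $E[X_1\mid B_1=z]=zG(z)-G'(z)$. We have $|G|\le8/\sigma^2$ and $|G'|\le8/\sigma$. If instead $\sigma$ stays bounded and $\omega\to\infty$, integration by parts in $u$ gives $|G|+|G'|=O(1/\omega)$ on $[-3,3]$. So the conditional mean tends to zero as $\omega+\sigma\to\infty$, uniformly in $\vartheta$ and $|z|\le3$.

In the same limit,
$$EX_1^2=\frac12-\frac12\int_0^1\cos(2\vartheta+2\omega u)\,e^{-2\sigma^2u}du\to\frac12.$$
Itô's formula gives $EX_1^4\le3$, whence $E[X_1^2;\,|B_1|>3]<1/10$. This proves (12).

*Step 2: summing over cells.* Let $w_J$ be the increment of $W$ over the cell $J$. Each new sampling point increases the sum of $w_J^2/|J|$ over the cells formed so far by a variable which is conditionally $\chi_1^2$. So the final sum has expectation at most $2n$.

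It follows that the cells with $w_J^2>9|J|$ have expected total length at most $2/9$. The cells shorter than $1/(8n)$ have total length at most $1/4$. The remaining cells have expected total length above $1/2$.

Rescale one of the remaining cells to $[0,2]$. Its contribution to $N$ is $(|J|/2)^{1/2}X_2$, with $|B_2|\le5$ and
$$\omega+\sigma=\big(\nu|J|/2+\epsilon(|J|/2)^{1/2}\big)/\ell\ge cR.$$
The contributions of the cells are independent given $T$, so (12) yields (11).

*Step 3: from variance to deficiency.* Let $\varphi(u)=\sqrt{1+u^2}$ and $\bar N=E[N\mid T]$. Since $E\bar N^4\le EN^4\le3$, Taylor's formula gives, for a large constant $A$,
$$E\varphi(N)-E\varphi(\bar N)\ge\tfrac12\varphi''(A)\,E\big[(N-\bar N)^2;\ |N|,|\bar N|\le A\big]\ge\tfrac12\varphi''(A)(c_1-C/A^2)=c_2>0.$$
The likelihood ratio process of $f_1$ to $f_0$ satisfies $d\Lambda_t=\kappa\Lambda_t\sin(y/\ell)\,dW$. Hence $E((\Lambda_1-1)/\kappa-N)^2\le e^{\kappa^2}-1$.

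For two laws with densities $p,q$, consider
$$F=\int\big(p^2+\kappa^{-2}(q-p)^2\big)^{1/2}.$$
The integrand is a norm in $(p,q)$. So $F$ does not increase under a Markov kernel, and it changes by at most $6u/\kappa$ when both laws move by $u$ in total variation. For the path laws $F=E\varphi((\Lambda_1-1)/\kappa)$. For the sample laws, $\Lambda_1$ is replaced by $E[\Lambda_1\mid T]$. As $\varphi$ is Lipschitz, $6\delta/\kappa\ge c_2-C\kappa$. For small $c_*$ this gives $\delta\ge c\kappa$. $\Box$

**Proof of lemma 2.** Let $W^\circ$ be an independent Wiener process. Define a kernel $\mathcal K$ by $\tilde Y(0)=0$ and
$$\dot{\tilde Y}=U\Pi\dot Y+(I-U\Pi)\hat a+\epsilon(I-UU^*)\dot W^\circ.$$
The right side is $\epsilon\dot W^\circ$ plus a random element of $L_2$, so $\tilde Y$ is a continuous path. It depends on $Y$ only through the sample. If $U$ is the inclusion map, it passes through the sample. In both cases it suffices to show that $\|\mathcal KP_f^T-P_f\|_{TV}\to0$ uniformly in $f$.

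First let $Y=x_f+\epsilon W$, and write $\tilde Y=x_f+\epsilon\tilde W$. Then
$$\dot{\tilde W}=\xi+\epsilon^{-1}(I-U\Pi)(\hat a-a_f),\qquad\xi=U\Pi\dot W+(I-UU^*)\dot W^\circ.$$
Here $\xi$ is a standard white noise and $\Pi\dot W=U^*\xi$. By linearity, $\dot{\tilde W}=\mu+(I+G)\xi$, where $G$ has finite rank and $\|\mu\|^2+\|G\|_{HS}^2\le v$. The covariance operator is $I+D$ with $\|D\|_{HS}\le2\sqrt v+v$. The Kullback–Leibler divergence from Wiener measure is
$$\tfrac12\big(\|\mu\|^2+\operatorname{tr}D-\log\det(I+D)\big)=O(v).$$
Hence
$$\sup_f\|\mathcal KQ_f^T-Q_f\|_{TV}\to0.\tag{13}$$
Moreover, $\langle\phi,\xi-\dot W\rangle$ has variance $2\|\phi\|^2-2\langle\phi,U\Pi\phi\rangle\to0$ for each $\phi\in L_2$. Taking $\phi=\mathbf 1_{[0,t]}$, we get
$$\sup_fE(\tilde W(t)-W(t))^2\to0\quad\text{for each }t.\tag{14}$$

Now take any sequence $f=f_\epsilon\in\Sigma$. Since $\beta>1$, the functions $f'\circ x_f$ are bounded and equicontinuous. Pass to a subsequence along which they converge uniformly to some $q$. With $\gamma=\min(\beta-1,1)$, the integrand in (3) satisfies
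$$|b-f'(x_f)W|\le C\epsilon^\gamma|W|^{1+\gamma}.$$
So the density $Z_\epsilon(W)$ in (3) converges in probability to
$$Z=\exp\Big\{\int_0^1qW\,dW-\frac12\int_0^1q^2W^2dt\Big\}.$$
This is the Girsanov density of a linear equation and has mean one. By Scheffé's lemma the convergence holds in $L_1$.

Let $Z_*$ be a bounded Lipschitz function of finitely many values of the path. For each Borel set $B$,
$$\mathcal KP_f^T(B)=E[Z_\epsilon(W)\mathbf 1_B(\tilde Y)],\qquad P_f(B)=E[Z_\epsilon(W)\mathbf 1_B(Y)].$$
The difference of these numbers is at most
$$2E|Z_\epsilon(W)-Z_*(W)|+E|Z_*(W)-Z_*(\tilde W)|+2\|Z_*\|_\infty\|\mathcal KQ_f^T-Q_f\|_{TV}.$$
By (13) and (14), this tends to $2E|Z-Z_*(W)|$, which can be made arbitrarily small. Every sequence thus has a subsequence along which the distance tends to zero. This proves uniform convergence. $\Box$

**Proof of lemma 3.** Put $h=1/n$ and $a=a_f$. Let $\chi_0,\dots,\chi_K$ be a smooth partition of unity on $[0,1]$, with $\chi_j$ vanishing outside $J_j=\{t\in[0,1]:|t-j/K|\le1/K\}$ and $|\chi_j^{(k)}|\le CK^k$ for $k\le2$. In each $J_j$ choose $m+2$ grid points at mutual distances at least $c/K$. Let $p_j$ be the polynomial of degree at most $m+1$ interpolating $Y$ at these points, and put $\hat a=\sum_j\chi_jp_j'$.

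This rule differentiates polynomials of degree $m+1$ exactly. Fix $t$, and let $q$ be the Taylor polynomial of $x_f$ of degree $m+1$ at $t$. At nodes within distance $2/K$ of $t$, the remainder $Y-q-\epsilon W(t)$ has root mean square $O(K^{-\beta-1}+\epsilon K^{-1/2})=O(\epsilon K^{-1/2})$. Lagrange's formula then gives
$$E\big(\hat a^{(k)}(t)-q^{(k+1)}(t)\big)^2\le C\epsilon^2K^{2k+1},\qquad k=1,2.\tag{15}$$
Here $q''(t)=a'(t)$, while $q'''(t)$ equals $a''(t)$ if $\beta>2$ and $0$ if $\beta\le2$. The first assertion follows from (15) and $\|(I-\Pi)g\|\le h\|g'\|$.

For the second, let $e_0=1$ and $e_k=\sqrt2\cos\pi kt$. Let $\bar e_k\in S$ agree with $e_k$ at the cell midpoints. Then $\bar e_0,\dots,\bar e_{n-1}$ is an orthonormal basis of $S$, and
$$\Pi e_k=s_k\bar e_k,\qquad s_k=\frac{\sin(\pi kh/2)}{\pi kh/2},\quad s_0=1.$$
Define $U\bar e_k=e_k$ for $k<n$. Then $U\Pi e_k\to e_k$ for each $k$, so $U\Pi\to I$ strongly. Splitting the cosine series of $g$ at $k=n$ gives
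$$\|(I-U\Pi)g\|^2\le C\sum_{k\ge1}\min(1,kh)^4\langle g,e_k\rangle^2.$$
For $g\in C^2$ we have $(\pi k)^2\langle g,e_k\rangle=[g'e_k]_0^1-\langle g'',e_k\rangle$. Therefore
$$\|(I-U\Pi)g\|^2\le Ch^4\|g''\|^2+Ch^3\big(g'(0)^2+g'(1)^2\big).\tag{16}$$

If $\beta>2$, apply (16) to $g=\hat a-a$ and use (15).

If $1<\beta\le2$, extend $a$ by its tangents at the endpoints, and convolve it with a smooth symmetric kernel of width $h$. The result $\bar a$ satisfies
$$\|a-\bar a\|_\infty\le Ch^\beta,\qquad\|a'-\bar a'\|_\infty\le Ch^{\beta-1},\qquad\|\bar a''\|_\infty\le Ch^{\beta-2}.$$
Apply (16) and (15) to $\hat a-\bar a$, and use $\|I-U\Pi\|\le2$ for $\bar a-a$. This adds $C\epsilon^{-2}h^{2\beta}$ to the bound for $v$. $\Box$

**Proof of lemma 4.** We may enlarge $n$ to $\max(n,K)$ and assume that the partition is $n$-regular. The matrix $H$ is now a function of $T$. Write $|u|_H^2=u^\top Hu$.

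Give $\theta$ the uniform prior, with posterior $\pi(\cdot\mid T)$. Let $\theta'$ be a draw from this posterior, independent of $\theta$ given $T$. Given $T$ and $\theta$, the unobserved part $(I-\Pi)\dot Y$ is a Gaussian shift with mean $(I-\Pi)a_\theta$. Its densities $q_\theta$ therefore satisfy
$$\int\sqrt{q_\theta q_{\theta'}}=\exp(-\lambda^2|\theta-\theta'|_H^2/8).$$
Let $A$ be the expectation of this quantity.

*Step 1: a bound for $A$.* We use the Hanson–Wright inequality (Rudelson and Vershynin (2013), theorem 1.1). If $X$ has independent centered coordinates bounded by $2$, then
$$P\big(|X^\top HX-EX^\top HX|\ge u\big)\le2\exp\big(-c\min(u^2/\|H\|_{HS}^2,\ u/\|H\|)\big).$$
Fix $H$, let $X$ be the difference of two independent uniform sign vectors, and take $u=\operatorname{tr}H$. We have $EX^\top HX=2\operatorname{tr}H$ and $\|H\|_{HS}^2\le\|H\|\operatorname{tr}H$. By (5), $P(|X|_H^2\le\operatorname{tr}H)\le2e^{-2c_3K}$, where $c_3$ depends only on $c_0/C_0$.

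This event occurs whenever both sign vectors lie within squared distance $\operatorname{tr}H/4$ of the same point. Hence, for every fixed $z$ and uniform $\theta$,
$$P\big(|\theta-z|_H^2\le\operatorname{tr}H/4\big)\le2e^{-c_3K}.\tag{17}$$

Consider the reference law under which $T$ is generated with $a=\nu$, then $\theta'$ is drawn from $\pi(\cdot\mid T)$, and $\theta$ is uniform and independent of both. Under it, (17) applies with $z=\theta'$. The density of the actual law of $(\theta,T,\theta')$ with respect to the reference law is the likelihood ratio of the sample. Its second moment is at most that for the whole path, which is $e^{\lambda^2K}$. For $\lambda^2\le c_3/2$, the Cauchy–Schwarz inequality gives
$$P\big(|\theta-\theta'|_H^2\le\operatorname{tr}H/4\big)\le2e^{-c_3K/4}.$$
Together with (5), this shows that for some $c_4>0$
$$A\le e^{-c_4K^3/n^2}+2e^{-c_4K}.\tag{18}$$

*Step 2: sufficiency.* For fixed $T$, let $k$ be the density of any proposed conditional law, with respect to a measure which also dominates the $q_\theta$. By the Cauchy–Schwarz and Jensen inequalities,
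$$E\int\sqrt{q_\theta k}\le E\Big(\int\Big(\sum_\theta\pi(\theta\mid T)\sqrt{q_\theta}\Big)^2\Big)^{1/2}\le\sqrt A.\tag{19}$$
Total variation is at least one minus the Hellinger affinity, so $\eta\ge1-\sqrt A$. By (18), this stays bounded away from zero along any subsequence with $n=O(K^{3/2})$.

*Step 3: equivalence.* We use the problem of covering $\theta$ by a short list, with a converse of the type of Verdú and Han (1994). Given the whole path the posterior is a product, and
$$\Xi=-\log\pi(\theta\mid Y)=\sum_{k\le K}\log\big(1+e^{-2\lambda(\lambda+\xi_k)}\big)$$
with independent standard normal $\xi_k$. Let $\mu$ and $\sigma^2>0$ be the mean and variance of a summand. The list $\{\theta:\pi(\theta\mid Y)\ge e^{-K\mu}\}$ has at most $e^{K\mu}$ members. By the central limit theorem, it covers $\theta$ with probability tending to $1/2$.

Put $\bar q=\sum_\theta\pi(\theta\mid T)q_\theta$ and $D=\log(q_\theta/\bar q)(Y)$. Bayes' formula gives $-\log\pi(\theta\mid T)=\Xi+D$. By (19), $Ee^{-D/2}\le\sqrt A$.

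Let $d=c_4K^3/(4n^2)$. Since $n\ge K$, (18) gives $A\le3e^{-4d}$, and so $P(D\le2d)\le2e^{-d}$. In a list of size at most $e^{K\mu}$, the members with $\pi(\theta\mid T)<e^{-K\mu-d}$ have total posterior mass at most $e^{-d}$. Any such list computed from $T$, with or without randomization, thus covers $\theta$ with probability at most
$$P(\Xi+D\le K\mu+d)+e^{-d}\le P(\Xi\le K\mu-d)+3e^{-d}.$$

Along a subsequence with $n=O(K^{5/4})$ we have $d\ge c\sqrt K$. Applying the list rule for the whole path to the output of any kernel, we conclude that along this subsequence
$$\liminf\delta\ge\tfrac12-\Phi(-c/\sigma)>0.\qquad\Box$$
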